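# Beyond Separation: An Asymptotically Optimal Bound for Weighted Joint Sensor and Actuator Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted, time-varying schedules for a minimal discrete-time linear system with $n$ states. Over a horizon $t\ge n$, a schedule may use on average $d_{\rm s}$ sensors and $d_{\rm a}$ actuators per step, where $d_{\rm s}t$ and $d_{\rm a}t$ are integers larger than $n$. Siami and Jadbabaie design the two schedules separately, with errors $\epsilon_{\rm s}$ and $\epsilon_{\rm a}$, and preserve the squared Hankel singular values within factors $e^{\pm(\epsilon_{\rm s}+\epsilon_{\rm a})}$. We give a coupled deterministic design, of the same complexity, with an explicit and strictly smaller error $\epsilon^*$. It satisfies $\cosh(\epsilon^*/2)\le\cosh(\epsilon_{\rm s}/2)\cosh(\epsilon_{\rm a}/2)$, so small errors add in quadrature. We prove that $\epsilon^*$ is the best possible worst-case guarantee when the ratios $d_{\rm s}t/n$ and $d_{\rm a}t/n$ are fixed and $n\to\infty$. When the Hankel singular values decay at a fixed geometric rate, we show that $O(n/\epsilon)$ activations preserve them within factors $e^{\pm\epsilon}$, $\epsilon\le1$, in place of $O(n/\epsilon^2)$.

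**Keywords:** Sparse sensor and actuator scheduling; Hankel singular values; Spectral sparsification; Fundamental limits.

## 1 Introduction

Large networked systems often have more sensors and actuators than can be operated at every step. Choosing a small fixed subset is hard: even finding the fewest actuated states that give controllability is NP-hard [3]. The problem becomes tractable when the selection may vary in time and the selected channels may be scaled. Siami, Olshevsky and Jadbabaie [2] showed that the sparsification method of Batson, Spielman and Srivastava [4] then approximates the controllability Gramian with a constant average number of actuators.

Siami and Jadbabaie [1] extended this to joint sensor and actuator (S/A) scheduling. Put
$$\alpha=\frac{n}{d_{\rm a}t},\qquad \beta=\frac{n}{d_{\rm s}t},\qquad \epsilon_{\rm a}=2\tanh^{-1}\sqrt\alpha,\qquad \epsilon_{\rm s}=2\tanh^{-1}\sqrt\beta .$$
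Their main theorem [1, Theorem 2] gives a joint schedule with approximation factor $\epsilon_{\rm s}+\epsilon_{\rm a}$ in $O((pd_{\rm s}+md_{\rm a})(tn)^2)$ operations, where $p$ and $m$ are the numbers of sensors and actuators. The two schedules are designed independently and their errors are added. Related work treats fixed joint selection in balanced coordinates [6] and budgets imposed at every step [7]; see the survey [8]. We know of no earlier improvement of the joint bound.

In this paper we determine its best possible form. For $\alpha,\beta\in(0,1)$, define
$$f(z)=\Big(1+\frac1z\Big)(1+\alpha z)(1+\beta z),$$
$$f_+=\min_{\xi>0}f(\xi),\qquad f_-=\max_{1<\zeta<1/\max(\alpha,\beta)}f(-\zeta),\qquad \epsilon^*(\alpha,\beta)=\frac12\log\frac{f_+}{f_-}.\tag{1}$$
For minimal systems and weighted schedules with average budgets, as in [1], we prove three results.

- The factor $\epsilon^*<\epsilon_{\rm s}+\epsilon_{\rm a}$ is attained deterministically with the operation count of [1] (Theorem 2). With equal budgets, half as many activations beyond the first $n$ suffice for any given accuracy.
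- For fixed $\alpha,\beta$, no factor below $\epsilon^*$ can be guaranteed in all dimensions, whatever the computational effort (Theorem 3).
- If both budgets are at least five times the number of close pairs of Hankel singular values, then these values can be preserved with an error of order $\alpha+\beta$ in place of $\sqrt{\alpha+\beta}$ (Theorem 4). This order cannot be improved in general (Proposition 1).

The main idea is to let the actuator schedule correct the distortion left by the sensor schedule. We use the barrier step of [4], with the two barriers acting on different matrices as in [5]. The new point is that the final potentials of the first run are exactly what is needed to start a second run aimed at the inverse of the distortion.

Barrier potentials were viewed as Stieltjes transforms in [9]. Related one-sided bounds for multiplicative convolutions of polynomials appear in [10], and lower bounds for sparsifying a single sum, for graphs and in an online model, appear in [11]. Our lower bound uses the concentration of spectral measures, in the manner of [12]. Theorem 4 relies on sparsification with exact linear constraints [13].

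## 2 Preliminaries and Definitions

### 2.1 Mathematical Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_0$ for the number of nonzero entries of $w$. Eigenvalues $\lambda_i$ are listed in decreasing order. For a matrix $V$ with columns $v_j$, put
$$V[w]=\sum_j w_jv_jv_j^\top .$$

For $X,Y\succeq0$, the matrices $XY$, $Y^{1/2}XY^{1/2}$ and $X^{1/2}YX^{1/2}$ have the same eigenvalues. Weyl's inequalities therefore apply to either factor of $XY$. In particular, $\lambda_i(XY)$ is monotone in each factor, and a rank-$q$ change of one factor moves at most $q$ eigenvalues across any threshold. In operation counts, an $n\times n$ inverse or square root costs $O(n^3)$.

### 2.2 Linear Systems, Gramian and Hankel Matrices

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$.

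**Assumption 1.** The realization is minimal, and the horizon $t\ge n$ is fixed.

Let
$$\mathcal R=[B\;\;AB\;\cdots\;A^{t-1}B],\qquad \mathcal O^\top=[C^\top\;\;(CA)^\top\;\cdots\;(CA^{t-1})^\top].$$
The Gramians $P=\mathcal R\mathcal R^\top$ and $Q=\mathcal O^\top\mathcal O$ are positive definite. The Hankel singular values $\sigma_1\ge\dots\ge\sigma_n>0$ are the nonzero singular values of $\mathcal O\mathcal R$, and $\sigma_i^2=\lambda_i(PQ)$.

State coordinates are *input-normal* if $P=I$, and *balanced* if $P=Q=\Sigma:=\operatorname{diag}(\sigma_i)$. Both kinds exist under Assumption 1.

### 2.3 Hankel-based Performance Metrics

As in [1], a *systemic* metric has the form $\rho(Q^{1/2}PQ^{1/2})$, where $\rho$ is monotone in the semidefinite order and positively homogeneous of degree one. An example is $\sigma_1^2$. Approximating $Q^{1/2}PQ^{1/2}$ within factors $e^{\pm\epsilon}$ approximates every such metric within the same factors.

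## 3 Sparsification of a Matrix Product

The following theorem is the algebraic core of the construction.

**Theorem 1.** *Let $V\in\mathbb R^{n\times N_1}$ and $U\in\mathbb R^{n\times N_2}$ satisfy $VV^\top=I$ and $UU^\top=Q\succ0$. Let $\kappa_1,\kappa_2>n$ be integers, and put $\alpha=n/\kappa_1$, $\beta=n/\kappa_2$. For any $\xi>0$ and $1<\zeta<1/\max(\alpha,\beta)$, Algorithm 1 computes $a,s\ge0$ with $\|a\|_0\le\kappa_1$, $\|s\|_0\le\kappa_2$ and*
$$f(-\zeta)\,Q\;\prec\;U[s]^{1/2}\,V[a]\,U[s]^{1/2}\;\prec\;f(\xi)\,Q .$$
*It uses $O((\kappa_1N_1+\kappa_2N_2)n^2)$ operations.*

The algorithm calls one subroutine twice. This subroutine is the method of [4], with matrices as targets and with the final potentials recorded. We include its proof because both features are needed.

**Lemma 1.** *Let $W\in\mathbb R^{n\times N}$ satisfy $WW^\top=I$. Let $\kappa>n$ be an integer, $\theta=n/\kappa$, $\xi>0$ and $0<\zeta<1/\theta$. Suppose that $T_-\prec I\prec T_+$ and*
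$$\tfrac1n\operatorname{tr}(T_+-I)^{-1}\le\xi,\qquad \tfrac1n\operatorname{tr}(I-T_-)^{-1}\le\zeta.\tag{2}$$
*Then one can compute, deterministically and in $O(\kappa Nn^2)$ operations, a vector $w\ge0$ with $\|w\|_0\le\kappa$ such that $X=W[w]$ satisfies*
$$(1-\theta\zeta)T_-\prec X\prec(1+\theta\xi)T_+,\tag{3}$$
$$\tfrac1n\operatorname{tr}\big((1+\theta\xi)T_+-X\big)^{-1}\le\frac{\xi}{1+\theta\xi},\qquad \tfrac1n\operatorname{tr}\big(X-(1-\theta\zeta)T_-\big)^{-1}\le\frac{\zeta}{1-\theta\zeta}.\tag{4}$$

**Proof.** Put
$$\delta_+=\frac{1+\theta\xi}{\kappa},\quad \delta_-=\frac{1-\theta\zeta}{\kappa},\quad \varphi_+=\frac{n\xi}{1+\theta\xi},\quad \varphi_-=\frac{n\zeta}{1-\theta\zeta}.$$
Then $1/\delta_++\varphi_+=\kappa=1/\delta_--\varphi_-$. Start from $w=0$. After $\tau$ steps, define
$$G_+=\kappa\delta_+(T_+-I)+\tau\delta_+I-W[w],\qquad G_-=\kappa\delta_-(I-T_-)-\tau\delta_-I+W[w].$$
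We maintain $G_\pm\succ0$ and $\operatorname{tr}G_\pm^{-1}\le\varphi_\pm$. At $\tau=0$ this is the hypothesis, and at $\tau=\kappa$ it is (3)–(4).

For one step, let $M_\pm=G_\pm\pm\delta_\pm I$. Both are positive definite, since $\lambda_{\min}(G_-)\ge1/\varphi_->\delta_-$. Put
$$\Delta_\pm=|\operatorname{tr}M_\pm^{-1}-\operatorname{tr}G_\pm^{-1}|=\delta_\pm\operatorname{tr}(M_\pm^{-1}G_\pm^{-1}),$$
$$\mathfrak U(v)=\frac{v^\top M_+^{-2}v}{\Delta_+}+v^\top M_+^{-1}v,\qquad \mathfrak L(v)=\frac{v^\top M_-^{-2}v}{\Delta_-}-v^\top M_-^{-1}v .$$
Since $\operatorname{tr}M_+^{-2}\le\Delta_+/\delta_+$, summing over the columns $v_j$ of $W$ gives
$$\sum_j\mathfrak U(v_j)\le1/\delta_++\varphi_+=\kappa .$$

By Cauchy–Schwarz and $\delta_-\varphi_-<1$,
$$\Delta_-^2\le\delta_-^2\operatorname{tr}(G_-^{-1})\operatorname{tr}(M_-^{-2}G_-^{-1})\le\delta_-\operatorname{tr}(M_-^{-2}G_-^{-1})=\operatorname{tr}M_-^{-2}-\Delta_-/\delta_- .$$
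Therefore
$$\sum_j\mathfrak L(v_j)\ge1/\delta_-+\Delta_--\operatorname{tr}M_-^{-1}=1/\delta_--\operatorname{tr}G_-^{-1}\ge\kappa .$$

Hence some nonzero column has $0<\mathfrak U(v_j)\le\mathfrak L(v_j)$. Increase $w_j$ by $g=1/\mathfrak U(v_j)$. The new matrices $G_\pm$ are $M_\pm\mp gv_jv_j^\top$. They are positive definite because $gv_j^\top M_+^{-1}v_j<1$. The Sherman–Morrison formula gives
$$\operatorname{tr}(M_\pm\mp gv_jv_j^\top)^{-1}=\operatorname{tr}M_\pm^{-1}\pm\frac{v_j^\top M_\pm^{-2}v_j}{1/g\mp v_j^\top M_\pm^{-1}v_j}\le\operatorname{tr}M_\pm^{-1}\pm\Delta_\pm=\operatorname{tr}G_\pm^{-1}.$$
So the invariant is kept. Each step costs $O(Nn^2)$ operations. ∎

**Algorithm 1** (coupled sparsification). *Input:* $V,U,\kappa_1,\kappa_2,\xi,\zeta$.

1. Apply Lemma 1 to $W=Q^{-1/2}U$ with $\kappa=\kappa_2$, $T_+=(1+1/\xi)I$ and $T_-=(1-1/\zeta)I$. Call the result $s$.
2. Set $D=U[s]^{1/2}Q^{-1}U[s]^{1/2}$, $b_+=(1+1/\xi)(1+\beta\xi)$ and $b_-=(1-1/\zeta)(1-\beta\zeta)$.
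3. Apply Lemma 1 to $W=V$ with $\kappa=\kappa_1$ and $T_\pm=b_\pm D^{-1}$. Call the result $a$.
4. Return $a$ and $s$.

**Proof of Theorem 1.** In line 1, (2) holds with equality. The resulting matrix $Q^{-1/2}U[s]Q^{-1/2}$ has the same eigenvalues as $D$. By (3), $0\prec b_-I\prec D\prec b_+I$, so $T_-\prec I\prec T_+$ in line 3. By (4),
$$\tfrac1n\operatorname{tr}(b_+D^{-1}-I)^{-1}=\frac{b_+}{n}\operatorname{tr}(b_+I-D)^{-1}-1\le\frac{b_+\xi}{1+\beta\xi}-1=\xi,$$
$$\tfrac1n\operatorname{tr}(I-b_-D^{-1})^{-1}=1+\frac{b_-}{n}\operatorname{tr}(D-b_-I)^{-1}\le1+\frac{b_-\zeta}{1-\beta\zeta}=\zeta .$$
Thus (2) holds in line 3 with the same $\xi$ and $\zeta$. Now (3) gives
$$f(-\zeta)D^{-1}\prec V[a]\prec f(\xi)D^{-1}.\tag{5}$$
Multiply on both sides by $U[s]^{1/2}$ and use $U[s]^{1/2}D^{-1}U[s]^{1/2}=Q$. The two calls to Lemma 1 dominate the cost. ∎

## 4 Joint Sparse S/A Scheduling Problems

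Each column of $\mathcal R$ belongs to one actuator at one time, and each row of $\mathcal O$ to one sensor at one time. A *weighted schedule* multiplies each of them by a nonnegative gain. An *activation* is a nonzero gain. Collect the squared gains in $a\in\mathbb R_+^{mt}$ and $s\in\mathbb R_+^{pt}$. The scheduled system has
$$\hat P=\mathcal R[a],\qquad \hat Q=\mathcal O^\top[s],\qquad \hat\sigma_i^2=\lambda_i(\hat P\hat Q).$$
The average budgets are
$$\|a\|_0\le\kappa_{\rm a}:=d_{\rm a}t,\qquad \|s\|_0\le\kappa_{\rm s}:=d_{\rm s}t.\tag{6}$$

**Assumption 2.** The numbers $\kappa_{\rm a}$ and $\kappa_{\rm s}$ are integers larger than $n$.

**Definition 1** (after [1, Definition 3]). A schedule obeying (6) is an *$(\epsilon,d_{\rm s},d_{\rm a})$-joint S/A schedule* if, in input-normal coordinates,
$$e^{-\epsilon}Q^{1/2}PQ^{1/2}\preceq\hat Q^{1/2}\hat P\hat Q^{1/2}\preceq e^{\epsilon}Q^{1/2}PQ^{1/2}.\tag{7}$$

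**Definition 2.** The *Hankel error* of a schedule is $\max_i|\log(\hat\sigma_i^2/\sigma_i^2)|$.

The Hankel error does not depend on coordinates, and (7) implies that it is at most $\epsilon$.

**Remark 1.** Inequality (7) is stated in [1] without naming coordinates, but Algorithm 2 and the proof of the separation theorem there work in input-normal ones. The choice matters. Take $Q=I$, $\hat P=P=\operatorname{diag}(1,\eta)$ and $\hat Q^{1/2}=\begin{pmatrix}1&b\\b&1\end{pmatrix}$ with $b>0$ small. Each Gramian is well approximated. Yet the $(2,2)$ entries in (7) are $\eta$ and $b^2+\eta$, whose ratio is unbounded as $\eta\to0$.

We address two questions. What is the least $\epsilon$ that given budgets guarantee for every system? For which systems is a smaller order of error possible? For the first question, our upper bound holds for the stronger Definition 1 and our lower bound for the weaker Definition 2.

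## 5 A Weighted Joint Sparse S/A Schedule

### Construction results

**Theorem 2.** *Under Assumptions 1 and 2, an $(\epsilon^*,d_{\rm s},d_{\rm a})$-joint S/A schedule, with $\epsilon^*$ given by (1), can be computed deterministically in $O((pd_{\rm s}+md_{\rm a})(tn)^2)$ operations. Moreover,*
$$\epsilon^*\le2\tanh^{-1}\sqrt{\alpha+\beta-\alpha\beta}<\epsilon_{\rm s}+\epsilon_{\rm a}.\tag{8}$$
*The first inequality is equivalent to*
$$\cosh\frac{\epsilon^*}2\le\cosh\frac{\epsilon_{\rm s}}2\,\cosh\frac{\epsilon_{\rm a}}2 .\tag{9}$$

**Proof.** The function $f(\xi)$ tends to infinity at both ends of $(0,\infty)$. The function $f(-\zeta)$ is positive on its interval in (1) and vanishes at the endpoints. So both extrema are attained, and the extremal points $\xi$ and $-\zeta$ are roots of the cubic equation
$$2\alpha\beta z^3+(\alpha+\beta+\alpha\beta)z^2=1 .$$
Run Algorithm 1 with these parameters, the budgets $\kappa_{\rm a},\kappa_{\rm s}$, and
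$$V=P^{-1/2}\mathcal R,\qquad U=P^{1/2}\mathcal O^\top.$$
These are $\mathcal R$ and $\mathcal O^\top$ in input-normal coordinates. Divide $a$ by $\sqrt{f_+f_-}$. Theorem 1 gives (7) with $\epsilon=\epsilon^*$. It also gives the operation count, since $N_1=mt$ and $N_2=pt$.

For (8), put $\theta=\alpha+\beta-\alpha\beta$. Since $\max(\alpha,\beta)<\theta<1$, we may take $\xi=\zeta=\theta^{-1/2}$ in (1). The addition formula for $\tanh^{-1}$ gives
$$\epsilon^*\le\tanh^{-1}\frac1\xi+\tanh^{-1}(\alpha\xi)+\tanh^{-1}(\beta\xi)=\tanh^{-1}\sqrt\theta+\tanh^{-1}\frac{(\alpha+\beta)\xi}{1+\alpha\beta\xi^2}=2\tanh^{-1}\sqrt\theta .$$
This is equivalent to (9), because $\cosh(\tanh^{-1}\sqrt\theta)=(1-\theta)^{-1/2}$ and $1-\theta=(1-\alpha)(1-\beta)$. The strict inequality in (8) follows from $\cosh x\cosh y<\cosh(x+y)$ for $x,y>0$. ∎

### Tradeoffs

We have $f(\xi)\ge(1+1/\xi)(1+(\alpha+\beta)\xi)\ge(1+\sqrt{\alpha+\beta})^2$ and $f(-\zeta)\le e^{-1/\zeta-(\alpha+\beta)\zeta}\le e^{-2\sqrt{\alpha+\beta}}$. Together with (8), this shows that
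$$\epsilon^*\sim2\sqrt{\alpha+\beta}\sim\sqrt{\epsilon_{\rm s}^2+\epsilon_{\rm a}^2}\qquad\text{as }\alpha,\beta\to0 .$$

Now let $d_{\rm s}=d_{\rm a}=d$. To reach a factor $\epsilon$, the bound of [1] requires $dt-n\ge n/\sinh^2(\epsilon/4)$. By (9), it suffices that
$$dt-n\ge\frac{n}{2\sinh^2(\epsilon/4)} .$$
Near the minimal budget the exponent improves as well. Taking $\xi=1$ and $\zeta=1+(1-\alpha)/3$ gives $e^{2\epsilon^*}\le72(1-\alpha)^{-3}$, whereas $e^{2(\epsilon_{\rm s}+\epsilon_{\rm a})}=(1+\sqrt\alpha)^8(1-\alpha)^{-4}$.

The coupling has a cost for the individual Gramians. After a scalar factor is moved between $a$ and $s$, the bounds on $D$ and (5) place $\hat Q$ within $e^{\pm\epsilon^*}$ of $Q$ and $\hat P$ within $e^{\pm2\epsilon^*}$ of $P$. These bounds are weaker than those of the separate designs.

### The fundamental limit

**Theorem 3.** *Fix $\alpha,\beta\in(0,1)$ and $0<\epsilon<\epsilon^*(\alpha,\beta)$. There is an integer $M$ such that, for all sufficiently large $n$, some minimal system with $n$ states and $m=p=Mn$ has the following property. For every horizon, every weighted schedule with at most $n/\alpha$ actuator activations and at most $n/\beta$ sensor activations has Hankel error greater than $\epsilon$. One may take $A=\omega I$ for any real $\omega$.*

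We use three standard facts. See [16] for the first two, and [17, 18] for the convergence and the equation in the third.

**(R1)** Fix an integer $M>4$. If an $n\times Mn$ matrix has independent $N(0,1/n)$ entries, then its singular values lie in $[\sqrt M-2,\sqrt M+2]$ with probability tending to one.

**(R2)** If $F$ is a $\Lambda$-Lipschitz function of independent $N(0,1/n)$ variables, then $\Pr(F\le\mathbb EF-\delta)\le\exp(-n\delta^2/(2\Lambda^2))$.

**(R3)** Let $G_1,G_2$ be independent real standard Gaussian matrices of sizes $n\times\kappa_1$ and $n\times\kappa_2$, with $n/\kappa_1\to\alpha$ and $n/\kappa_2\to\beta$. Put $W_i=G_iG_i^\top/\kappa_i$. The empirical eigenvalue distribution of $W_1W_2$ converges weakly, in probability, to a compactly supported law $\mu$ on $[0,\infty)$ with mean one. This is the free multiplicative convolution of two Marchenko–Pastur laws. For large $|z|$, the function $\psi(z)=\int\frac{\lambda}{z-\lambda}\,d\mu(\lambda)$ satisfies
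$$(1+\psi)(1+\alpha\psi)(1+\beta\psi)=z\psi.\tag{10}$$

Fact (R3) describes equal weights on a fixed set of random channels. The proof shows that choosing the channels and weights after seeing the system gains nothing in the limit.

**Proof of Theorem 3.** Choose $r$ with $e^{2\epsilon}<r<f_+/f_-$. Choose an integer $M>\max(4,1/\alpha,1/\beta)$ with
$$e^{2\epsilon}\Big(\frac{\sqrt M+2}{\sqrt M-2}\Big)^4\le r.\tag{11}$$
Put $N=Mn$, $K=\sqrt M+2$, $\kappa_1=\lfloor n/\alpha\rfloor$ and $\kappa_2=\lfloor n/\beta\rfloor$. Call a pair $a,s\in\mathbb R_+^N$ *admissible* if $\|a\|_0\le\kappa_1$ and $\|s\|_0\le\kappa_2$.

*Step 1: the support of $\mu$.* Suppose that $\mu$ is supported in $[\ell,\ell']$ with $\ell>0$. By analytic continuation, (10) holds on $\mathbb C\setminus[\ell,\ell']$. For $z>\ell'$ we have $\psi(z)>0$, so $z=f(\psi(z))\ge f_+$. Hence $\ell'\ge f_+$.

On $(0,\ell)$ the function $\psi$ is continuous and less than $-1$, and $\psi(0)=-1$. It cannot reach $-1/\max(\alpha,\beta)$, since there the left side of (10) vanishes and the right side does not. So $z=f(\psi(z))\le f_-$ on this interval, and $\ell\le f_-$. Thus $\ell'/\ell>r$.

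For $\ell\ge0$, let $h_\ell(\lambda)=\operatorname{dist}(\lambda,[\ell,r\ell])$. This function is convex and 1-Lipschitz in $\lambda$, and $r$-Lipschitz in $\ell$. The integral $\int h_\ell(\theta\lambda)\,d\mu(\lambda)$ is continuous and homogeneous of degree one in $(\theta,\ell)\in\mathbb R_+^2$. It is positive when $\theta,\ell>0$ by the preceding argument, and it equals $\theta+\ell$ on the axes. By compactness, there is $c\in(0,1/2]$ with
$$\int h_\ell(\theta\lambda)\,d\mu(\lambda)\ge2c(\theta+\ell)\qquad\text{for all }\theta,\ell\ge0.\tag{12}$$

*Step 2: equal weights are best in expectation.* Let $V,U$ be independent $n\times N$ matrices with independent $N(0,1/n)$ entries. Obtain $\bar V,\bar U$ by lowering to $K$ all singular values that exceed $K$. This map is the Frobenius projection onto a convex set, so it is 1-Lipschitz. It also commutes with column permutations. Define
$$F(a,s,\ell)=\frac1n\sum_{i=1}^nh_\ell\big(\lambda_i(\bar V[a]\,\bar U[s])\big),\qquad \theta(a,s)=\frac{\|a\|_1\|s\|_1}{n^2}.$$

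The trace of a convex function of a symmetric matrix is convex. By Section 2.1, $F$ is therefore convex in $a$ for fixed $s$, and in $s$ for fixed $a$. Also, $\mathbb EF$ is invariant under permutations of the entries of $a$, and of $s$.

Given an admissible pair, choose sets $S_1,S_2$ of sizes $\kappa_1,\kappa_2$ containing the two supports. Average $a$ over the permutations of $S_1$, and then $s$ over those of $S_2$. Jensen's inequality gives
$$\mathbb EF(a,s,\ell)\ge\mathbb E\int h_\ell\big(\theta(a,s)\lambda\big)\,d\mu_n(\lambda),$$
where $\mu_n$ is the empirical eigenvalue distribution of $\frac{n^2}{\kappa_1\kappa_2}\bar V[\mathbf 1_{S_1}]\,\bar U[\mathbf 1_{S_2}]$.

The law of $\mu_n$ does not depend on the sets, and $\mu_n$ is supported in $[0,K^4]$. By (R1) and (R3), it converges to $\mu$ in probability. So its expected 1-Wasserstein distance from $\mu$ is at most $c$ for large $n$. Since $\lambda\mapsto h_\ell(\theta\lambda)$ is $\theta$-Lipschitz, (12) yields
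$$\mathbb EF(a,s,\ell)\ge c\,(\theta(a,s)+\ell)\tag{13}$$
for all large $n$, uniformly over admissible pairs and $\ell\ge0$.

*Step 3: all bounded weights at once.* Let $a,s\in[0,1]^N$. The eigenvalues in $F$ are the squares of the $n$ largest singular values of
$$H=\operatorname{diag}(s)^{1/2}\,\bar U^\top\bar V\operatorname{diag}(a)^{1/2},\qquad \|H\|\le K^2 .$$
For two pairs $(V,U)$ and $(V',U')$, Mirsky's inequality for singular values gives
$$|F-F'|\le\frac{2K^2}{\sqrt n}\|H-H'\|_F\le\frac{2K^3}{\sqrt n}\big(\|V-V'\|_F+\|U-U'\|_F\big).$$
By (R2), $F$ falls more than $c^3/16$ below its mean with probability at most $e^{-c'n^2}$, where $c'>0$ depends only on $c$ and $K$.

Take a union bound over admissible $a,s\in[0,1]^N$ and $\ell\in[0,K^4]$ whose entries are multiples of $1/n$. There are $e^{O(n\log n)}$ such triples. Rounding any triple down to this grid keeps it admissible. It changes each eigenvalue by at most $2K^4/n$, and so changes $F$, $\theta$ and $\ell$ by $O(1/n)$. Hence, by (13), with probability tending to one,
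$$F(a,s,\ell)\ge c\,(\theta(a,s)+\ell)-c^3/8\tag{14}$$
for all admissible $a,s\in[0,1]^N$ and all $\ell\in[0,K^4]$. Fix $V,U$ satisfying (14) and the bounds in (R1). Then $\bar V=V$ and $\bar U=U$.

*Step 4: arbitrary schedules.* Take $A=\omega I$, $B=V$ and $C=U^\top$. This system is minimal, and its Gramians are positive multiples of $VV^\top$ and $UU^\top$. Suppose that a schedule within the budgets has Hankel error at most $\epsilon$. Merging repeated uses of each channel gives $\hat P=V[a]$ and $\hat Q=U[s]$ for an admissible pair. By (R1) and (11), the eigenvalues of $V[a]U[s]$ lie in $[\ell,r\ell]$ for some $\ell>0$.

In particular, $a$ and $s$ each have at least $n$ positive entries. Let $q=\lceil cn/2\rceil$. Rescale $a$, $s$ and $\ell$ so that the $q$-th largest entries of $a$ and $s$ both equal 1. Let $a'=\min(a,1)$ and $s'=\min(s,1)$, entrywise. Then $\theta(a',s')\ge c^2/4$.

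This truncation decreases each Gramian by a positive semidefinite matrix of rank at most $q-1$. So no eigenvalue of $V[a']U[s']$ exceeds $r\ell$, and at most $2(q-1)<cn$ of them lie below $\ell$. It follows that $F(a',s',\ell)\le c\ell$. Some eigenvalue is at least $\ell$, so $\ell\le K^4$. Now (14) gives $F(a',s',\ell)\ge c\ell+c^3/8$, a contradiction. ∎

### Systems with spread Hankel singular values

The systems in Theorem 3 have nearly equal Hankel singular values. When few of these values are close to each other, the error can be of smaller order. For $0<\gamma\le1$, let
$$L_\gamma=\operatorname{card}\{(i,j):\ i\le j,\ \sigma_i\le e^\gamma\sigma_j\}\ \ge n .$$

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Under Assumptions 1 and 2, if $0<\gamma\le1$ and $\kappa_{\rm a},\kappa_{\rm s}\ge5L_\gamma$, then a deterministic polynomial-time algorithm finds a schedule obeying (6) with Hankel error at most*
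$$\frac{c_0(\alpha+\beta)}{\gamma}.$$
*In particular, if $b\ge1$ is an integer and $\sigma_{i+b}\le\sigma_i/3$ for all $i\le n-b$, then $O(n(b+1/\epsilon))$ activations give Hankel error at most $\epsilon$.*

This theorem concerns the Hankel error, and hence the systemic metrics that depend only on the $\sigma_i$. It does not assert (7).

We use the following theorem of Lau, Wang and Zhou [13, Theorem 1.1], stated for positive semidefinite matrices. Let $A_1,\dots,A_q\succeq0$ be $n\times n$ with $\sum_jA_j\preceq I$, and let $\mathcal S\subseteq\mathbb R^q$ be a subspace of dimension at least $4q/5$. A deterministic polynomial-time algorithm finds $z\in\mathcal S\cap[-1,1]^q$ with $\Omega(q)$ entries equal to $\pm1$ and $\|\sum_jz_jA_j\|\le16\sqrt{n/q}$.

The next lemma is its standard iteration, which goes back to [14]; see also [15, Theorem 3.1].

**Lemma 2.** *There is an absolute constant $c_1\ge1$ with the following property. Let $WW^\top=I$, let $\Gamma$ be a matrix with $L$ rows and as many columns as $W$, and let $\kappa\ge\max(5L,c_1^2n)$. In deterministic polynomial time one can find $w\ge0$ with*
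$$\|w\|_0\le\kappa,\qquad \Gamma w=\Gamma\mathbf 1,\qquad \|W[w]-I\|\le c_1\sqrt{n/\kappa}.$$

**Proof.** Start from $w=\mathbf 1$. While $q=\|w\|_0>\kappa$, apply the cited theorem on the support of $w$ with $A_j=w_jv_jv_j^\top/2$, where the $v_j$ are the columns of $W$. Use the subspace $\{z:\Gamma(w_jz_j)_j=0\}$, whose codimension is at most $L\le q/5$. Choose the sign of $z$ so that $\Omega(q)$ entries equal $-1$, and replace $w_j$ by $w_j(1+z_j)$.

This keeps $\Gamma w$, changes $W[w]$ by at most $32\sqrt{n/q}$ in norm, and shrinks $q$ by a constant factor. The changes sum to at most $c_1\sqrt{n/\kappa}\le1$. Thus $W[w]\preceq2I$ throughout, as each application requires. ∎

**Proof of Theorem 4.** Put $\delta=c_1\sqrt{\alpha+\beta}$, and note that $\alpha+\beta\le2/5$. If $\delta>\gamma/8$, Theorem 2 gives Hankel error at most $3\sqrt{\alpha+\beta}\le24\delta^2/\gamma$. So assume $\delta\le\gamma/8$.

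Work in balanced coordinates. Apply Lemma 2 to $\Sigma^{-1/2}\mathcal R$ and to $\Sigma^{-1/2}\mathcal O^\top$, with one linear constraint for each pair counted by $L_\gamma$. This gives
$$\hat P=\Sigma^{1/2}(I+E_1)\Sigma^{1/2},\qquad \hat Q=\Sigma^{1/2}(I+E_2)\Sigma^{1/2},\qquad \|E_1\|,\|E_2\|\le\delta,$$
where $E_1$ and $E_2$ vanish at all counted pairs.

Fix $i$ and let $J=\{j:e^{-\gamma}\le\sigma_j^2/\sigma_i^2\le e^\gamma\}$. Every pair in $J$ is counted, so each $E\in\{E_1,E_2\}$ vanishes on $J\times J$. Put $\nu=8\delta^2/\gamma\le1/8$. For every vector $z$,
$$|z^\top Ez|\le2\delta\|z_J\|\|z_{J^c}\|+\delta\|z_{J^c}\|^2\le\nu\|z_J\|^2+\frac\gamma4\|z_{J^c}\|^2 .$$
Let $\Delta$ be diagonal, with entries $\Delta_j=\nu$ on $J$ and $\Delta_j=\gamma/4$ elsewhere. Both $\hat P$ and $\hat Q$ lie between $\Sigma(I-\Delta)$ and $\Sigma(I+\Delta)$. By monotonicity, $\hat\sigma_i^2$ lies between the $i$-th largest of the numbers $\sigma_j^2(1-\Delta_j)^2$ and the $i$-th largest of the numbers $\sigma_j^2(1+\Delta_j)^2$.

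For every $j\ge i$ we have $\sigma_j^2(1+\Delta_j)^2\le\sigma_i^2(1+\nu)^2$. This is clear for $j\in J$, and for $j\notin J$ it follows from $(1+\gamma/4)^2\le e^\gamma$. Likewise, for every $j\le i$ we have $\sigma_j^2(1-\Delta_j)^2\ge\sigma_i^2(1-\nu)^2$, because $(1-\gamma/4)^2\ge e^{-\gamma}$. Therefore
$$(1-\nu)^2\le\hat\sigma_i^2/\sigma_i^2\le(1+\nu)^2 .$$
The Hankel error is at most $4\nu$, so $c_0=32c_1^2$ works in both cases. For the last claim, take $\gamma=1$ and note that $L_1\le bn$. ∎

**Proposition 1.** *Let $k\ge256$ be a power of 4, and let $n=2k$. There is a minimal $n$-state system with $L_1=n$ for which every schedule with budgets $\kappa_{\rm a}=\kappa_{\rm s}=n^2/32$ has Hankel error at least $1/(64n)=(\alpha+\beta)/4096$.*

**Proof.** The vectors $\frac12(1,\pm1,\pm1,\pm1)$ split, by the parity of the number of minus signs, into two orthonormal bases of $\mathbb R^4$. Their tensor powers are orthonormal bases $(g_i)$ and $(g_i')$ of $\mathbb R^k$. All their entries have modulus $k^{-1/2}$, and $h_{ij}:=\sqrt k\,\langle g_i',g_j\rangle=\pm1$. In $\mathbb R^n$, define
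$$v_{ij}=(g_i,\,h_{ij}g_j),\qquad v_{i0}=(g_i,\,-g_i')\qquad(1\le i,j\le k).$$
Since $\sum_jh_{ij}g_j=\sqrt k\,g_i'$, we have
$$\sum_{i,j\ge1}v_{ij}v_{ij}^\top+\sqrt k\sum_iv_{i0}v_{i0}^\top=(k+\sqrt k)I .$$
Rescale these vectors to form the columns of a matrix $W$ with $WW^\top=I$. Take $\sigma_i=n^{-3(i-1)}$, $A=0$ and $B=C^\top=\Sigma^{1/2}W$. Then $P=Q=\Sigma$ and $L_1=n$.

Consider a schedule with finite Hankel error $\epsilon$. The $\hat\sigma_i$ are the singular values of $Y^{1/2}\Sigma X^{1/2}$, where $X,Y\succ0$ are nonnegative combinations of the matrices $v_{ij}v_{ij}^\top$. Both have constant diagonal. Rescale them to have unit diagonal. This does not change the ratio of the largest to the smallest of the numbers $\hat\sigma_i^2/\sigma_i^2$, which is at most $e^{2\epsilon}$.

We claim that $\|X-I\|_F>1/2$. Suppose not, and write $X=\sum_{i\ge1,\,j\ge0}w_{ij}v_{ij}v_{ij}^\top$. Testing $X$ on $(g_i,0)$ gives $\sum_{j\ge0}w_{ij}\ge1/2$ for every $i$. The off-diagonal block of $X$ is $\sum_ig_iz_i^\top$, where
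$$z_i=\sum_{j\ge1}w_{ij}h_{ij}g_j-w_{i0}g_i' .$$
At most $k^2/8$ weights are nonzero, so at least $k/2$ indices $i$ carry at most $k/4$ of them. For each such $i$, Cauchy–Schwarz gives
$$\|z_i\|^2=\sum_{j\ge0}w_{ij}^2-\frac{2w_{i0}}{\sqrt k}\sum_{j\ge1}w_{ij}\ge\frac12\sum_{j\ge0}w_{ij}^2\ge\frac1{2k}.$$
Then $\|X-I\|_F^2\ge2\sum_i\|z_i\|^2\ge1/2$, a contradiction.

Since $\operatorname{tr}X=n$ and $\lambda-1-\log\lambda\ge\frac14\min\{(\lambda-1)^2,1\}$ for $\lambda>0$, the claim gives $\det X\le e^{-1/16}$. Also $\det Y\le1$. The product of the numbers $\hat\sigma_i^2/\sigma_i^2$ equals $\det X\det Y$, so the smallest is at most $e^{-1/(16n)}$.

On the other hand, $\|X\|,\|Y\|\le n$, so $\hat\sigma_1\ge\sigma_1-n\sigma_2=1-n^{-2}$. Hence
$$2\epsilon\ge\frac1{16n}+2\log(1-n^{-2})\ge\frac1{32n}.\qquad∎$$

## 6 Numerical Examples

The table evaluates the guarantees for $t=n$ and $d_{\rm s}=d_{\rm a}=d$. The entries are values of the formulas, not simulation results. In this case the extremal points in (1) are $\xi=(\sqrt{1+8d}-1)/4$ and $\zeta=(\sqrt{1+8d}+1)/4$.

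| $d$ | $\epsilon_{\rm s}+\epsilon_{\rm a}$, from [1] | Closed form in (8) | $\epsilon^*$ |
|---|---|---|---|
| 2 | 3.525 | 2.634 | 2.523 |
| 4 | 2.197 | 1.591 | 1.562 |
| 10 | 1.310 | 0.934 | 0.928 |

For $d=10$ we get $\xi=2$ and $\zeta=5/2$. The ratio of the upper to the lower factor in (7) is then exactly $6.4$, compared with about $13.7$ for the bound of [1].

## 7 Concluding Remarks

Separate sensor and actuator designs give a valid joint schedule, but the sum of their errors is never the best available guarantee. Aiming the actuator schedule at the inverse of the sensor distortion attains $\epsilon^*(\alpha,\beta)$ at the same order of cost. No smaller bound depending only on $\alpha$ and $\beta$ holds for all minimal systems. For Hankel singular values with a fixed geometric decay, the number of activations needed to preserve them drops from order $n/\epsilon^2$ to order $n/\epsilon$.

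All results concern weighted schedules with average budgets. We have not determined the best constant in Theorem 4, nor the corresponding bounds for unweighted schedules or for budgets imposed at every step.
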